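# Distribution-Free Learning of Deep Semi-Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deep semi-random network multiplies trainable linear layers by the binary activations of a fixed random network. With one hidden layer, it can be learned by linear regression. With $H$ layers of width $n$, the same method needs $n^H$ features. We remove this exponential dependence on depth. If no weight is tiny and signals do not explode, a network of any polynomial depth can be learned from noisy examples in time $n^{O(\log\log n)}$, under every input distribution. The time is polynomial if two random inputs are almost never nearly parallel. Under a further anticoncentration condition, all weights are recovered. The weights and the distribution are otherwise arbitrary, provided that they are chosen before the gates. Kernel methods and correlational queries need $2^{\Omega(H)}$ resources on the same class, and allowing zero weights makes it this hard for all statistical queries. Our main tool is a reweighting of passive examples that simulates overwriting a few hidden gates while all the others keep their values.

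## Introduction

A neural network has two things to learn:

- **Its gates**, which decide the units that are active on each input. For ReLU networks, where the gates are unknown, learning is cryptographically hard at depth three, even with Gaussian inputs and randomly perturbed weights (Daniely, Srebro, and Vardi 2023).
- **Its linear weights**, which decide what the active units compute. Kawaguchi et al. (2017) isolated this part by drawing the gates at random and freezing them. They solved the resulting training problem for one hidden layer. For deep models, their guarantee covers the last two layers.

Kawaguchi et al. asked for a theory covering all parameters, and suggested that the problem becomes easier when the gates need not be learned. Does it become tractable as the depth grows? The output is a polynomial of degree $H+1$ in the weights. Moreover, every layer of gates is a deterministic function of the first, so the learner never sees one gate vary independently of the rest.

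We answer this question for labels generated by a network of the same architecture:

- Nondegenerate networks of any polynomial depth are learnable in time $n^{O(\log\log n)}$ under every input distribution, and in polynomial time under a mild separation condition.
- For separated and anticoncentrated inputs, all weights can be recovered in polynomial time.
- The results cover small random perturbations of any network whose signals do not explode, and Gaussian networks of depth $o(n)$.
- Kernel methods need exponentially more examples. Without nondegeneracy, every statistical query algorithm has exponential cost.

## Background

We review the closest results and the sources of the ideas we use.

**Fixed gates.** Fiat, Malach, and Shalev-Shwartz (2019) prove memorization and kernel-type generalization bounds for one hidden layer. Lakshminarayanan and Singh (2020) identify the infinite-width kernel of deep fixed-gate networks. Li and Sompolinsky (2022) study Bayesian learning with shared gates. To our knowledge, no earlier learning guarantee for deep semi-random targets avoids exponential dependence on depth.

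**Learning deep networks.** Efficient algorithms are known for sparse random generative networks (Arora et al. 2014) and for a class of logarithmic-depth targets (Ren, Wang, and Lee 2026). Daniely (2026) reaches polynomial depth when labels for intermediate concepts are supplied. We observe one scalar label per input.

**Matrix products.** As a function of its gates, our model is a matrix product, or layered weighted automaton. Rabusseau, Li, and Precup (2019) learn such models through Hankel tensors, and Cheng (2026) learns random automata from one label per word. Our algebraic step follows the idea of Cramer et al. (2010), who reconstruct a matrix product state from local quadratic statistics. That nonlinear functions of the label can defeat correlational lower bounds is also known (e.g., Chen and Meka 2020). The new difficulty here is that the symbols being read are hidden activations, which determine one another.

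**Local queries.** The access that we simulate resembles the local membership queries of Awasthi, Feldman, and Kanade (2013). Signed weights are used to emulate unavailable operations in quantum error mitigation (Temme, Bravyi, and Gambetta 2017). Das et al. (2019) use the decorrelation of inputs in random threshold networks to prove hardness. We use it to obtain an algorithm.

## Semi-Random Networks

We use the linear semi-random architecture of Kawaguchi et al. For $x\in\mathbb R^d$, let $g^{(0)}(x)=\mathbf x=(1,x)$. For $l=1,\dots,H$, let
$$g^{(l)}_1(x)=1,\qquad g^{(l)}_k(x)=\mathbb 1\big[\langle r^{(l)}_k,g^{(l-1)}(x)\rangle>0\big]\quad(2\le k\le n).$$
The vectors $r^{(l)}_k$ are independent standard Gaussians, and $R$ denotes their collection. By a *gate* we mean a pair $(l,k)$ with $k\ge2$.

A *pattern* $\gamma$ is a list of $H$ vectors $\gamma^{(l)}\in\{0,1\}^n$ with first coordinate one. With $D^{(l)}=\operatorname{diag}(\gamma^{(l)})$, define
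$$M_{l,l'}=W^{(l)}D^{(l)}\cdots D^{(l'-1)}W^{(l')},\qquad f(x,\gamma)=\mathbf x^\top M_{1,H+1}.$$
Here $W^{(1)}$ is $(d+1)\times n$, $W^{(H+1)}$ is $n\times1$, and the other weights are $n\times n$. The network computes $f(x)=f(x,g(x))$. We measure the growth of signals by
$$\Lambda(x,\gamma)=\max\Big\{\|\mathbf x\|,\ \max_{l\le l'}\|M_{l,l'}\|\Big\},$$
where matrix norms are spectral.

**The learning problem.** The weights $W$ and an input distribution $\mathcal D$ are fixed first, and then $R$ is drawn. The learner receives $R$ and independent examples $(x,f(x)+\xi)$ with $x\sim\mathcal D$. The noise $\xi$ has mean zero and is independent of everything else. Neither its law nor $\mathcal D$ is known.

Fix any constant $A\ge1$, known to the learner. We assume $d\le n^A$, $4\le H\le n^A$, $\mathbb E\xi^4\le n^A$, and:

- **(A1) No tiny weights.** Every entry of $W$ has magnitude at least $n^{-A}$.
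- **(A2) No explosion.** $\Pr_{R,x}[\Lambda(x,g(x))>n^A]\le n^{-\ln n}$.

Assumption (A2) concerns the actual matrix products. The product of the layers' norms may be exponentially large.

All statements are for sufficiently large $n$, and *negligible* means $n^{-\omega(1)}$. Implied constants depend only on the stated constants. Running time counts real arithmetic operations, including square roots.

**Separation.** Fix a constant $\delta\in(0,1/2]$. Two vectors of layer $l$ are *separated* if their angle lies in $[\delta,\pi-\delta]$ and, when $l\ge1$, each has at least $n/3$ ones. We call $\mathcal D$ *separated at layer $l$* if, for independent $x,x'\sim\mathcal D$, the vectors $g^{(l)}(x)$ and $g^{(l)}(x')$ are separated except with negligible probability over $x,x',R$. Separation at layer $0$ is a property of $\mathcal D$ alone.

## Learning the Multilayer Model

This section states the learning results. The appendix contains all proofs.

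### Generalization Guarantee

**Theorem 1** (Distribution-free learning) *Assume (A1) and (A2). There is an algorithm that, for every $\mathcal D$, uses $n^{O(\log\log n)}$ examples and time and, with probability at least $1-1/n$, returns a function $\hat f$ with*
$$\Pr_x\big[|\hat f(x)-f(x)|>n^{-A}\big]\le n^{-A}.\tag{1}$$
*If $\mathcal D$ is separated at layer $0$, then $n^{O(1)}$ examples and time suffice.*

The success probability includes the draw of $R$. Since $A$ can be increased, any inverse polynomial accuracy is available.

### Recovery of All Parameters

For invertible diagonal matrices $\Delta_l$ with $\Delta_0=I$ and $\Delta_{H+1}=1$, the weights $\Delta_{l-1}^{-1}W^{(l)}\Delta_l$ compute the same function as $W$. The choice $(\Delta_{l-1})_{jj}=W^{(l)}_{j1}(\Delta_l)_{11}$ for $l\ge2$ gives the *canonical form* $V$. The first column of $V^{(l)}$ is all ones for $l\ge2$, and
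$$V^{(l)}_{jk}=\frac{W^{(l)}_{jk}W^{(l+1)}_{k1}}{W^{(l)}_{j1}W^{(l+1)}_{11}}\qquad(2\le l\le H).\tag{2}$$
We call the target *trivial* if $\hat f=0$ satisfies (1).

**Theorem 2** (Recovery of all weights) *Assume (A1) and (A2). Let $\mathcal D$ be separated at layer $0$, and suppose that*
$$\Pr_x[|\langle\mathbf x,w\rangle|\le t]\le n^At\quad\text{for all unit vectors }w\text{ and all }t>0.\tag{3}$$
*For every constant $c$, there is a polynomial-time algorithm with the following property. With probability at least $1-1/n$, either the target is trivial or the algorithm returns every entry of $V$ with relative error at most $n^{-c}$.*

Both input conditions hold, with suitable constants, for the unit sphere when $d=\omega(\log n)$. In the same dimensions, they hold for any distribution on the unit ball convolved with $N(0,\sigma^2I/d)$, for constant $\sigma>0$.

By Lemma 7, the recovered network is accurate at every input with $\Lambda\le n^A$, whether or not it comes from $\mathcal D$. For noiseless labels, it therefore brings the squared training loss within any inverse polynomial of its global minimum over all parameters.

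**Corollary 3** (Smoothed and Gaussian networks) *In each of the following cases, (A1) and (A2) hold with a larger constant in place of $A$, with probability $1-o(1)$ over $W$.*

*(i) $W$ is obtained from any weights satisfying (A2) by adding independent $N(0,n^{-2B})$ entries, for a constant $B\ge3A+1$.*

*(ii) The inputs have norm at most $n^A$, $H=o(n)$, and the entries of $W$ are independent, with law $N(0,1)$ in the first layer and $N(0,2/n)$ elsewhere. In this case the target is also nontrivial with probability $1-o(1)$.*

### Comparison with Fixed Features

Besides the Gaussian family of Corollary 3(ii), consider the *parity family*
$$f(x)=\prod_{l=1}^H\big(1-2g^{(l)}_{k_l}(x)\big),$$
where the $k_l$ are independent and uniform in $\{2,\dots,n\}$. These functions are networks that satisfy (A2) but have zero weights.

**Theorem 4** (Exponential lower bounds) *Let $d=n$ and $H=o(n)$, let $x$ be uniform on the unit sphere, and let $\xi=0$. For either family, the following hold with probability at least $1-5\cdot0.9^H$ over $R$.*

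*(i) For every $m$-dimensional function space independent of $W$, the projection of $f$ onto it has expected squared norm at most $0.9^Hm$.*

*(ii) Suppose that an algorithm makes $q$ queries $\mathbb E[y\psi(x)]$ with $\|\psi\|_2\le1$, answered adversarially to tolerance $t$. It finds a unit-norm function whose correlation with $f$ exceeds $t$ with probability at most $(q+1)0.9^H/t^2$.*

*(iii) For the parity family, (ii) holds for arbitrary statistical queries with values in $[-1,1]$.*

The targets have constant size: $f(x)$ is asymptotically $N(0,2)$ in one family and $\pm1$ in the other. Part (i) covers every kernel method with $m$ examples, even if its kernel depends on $R$. At depth $n^{0.99}$, kernels thus need $\exp(\Omega(n^{0.99}))$ examples on the Gaussian family, which Theorem 2 learns in polynomial time. Part (iii) shows the role of (A1).

## Simulated Interventions

For a set $S$ of gates and $s\in\{0,1\}^S$, let $\gamma^{S\leftarrow s}$ be $\gamma$ with the gates in $S$ overwritten by $s$. Later gates are *not* recomputed, so this pattern will usually not be produced by any input.

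**Theorem 5** (Simulated interventions) *Fix constants $\delta$ and $c\ge1$. For every set $S$ of at most eight gates and every $s\in\{0,1\}^S$, there is a weight $\Omega(x)$, computable from $x$ and $R$ in polynomial time, with $|\Omega|\le n^{O(1)}$ and the following property.*

*Let $\mathcal D$ be separated at a layer $l_0$ below all gates of $S$. Let $\Phi(x,\gamma)\in[-1,1]$ be any function that does not depend on $R$. Then, with probability at least $1-n^{-c}$ over $R$,*
$$\Big|\mathbb E_x\big[\Omega(x)\Phi(x,g(x))\big]-\mathbb E_x\Phi\big(x,g(x)^{S\leftarrow s}\big)\Big|\le n^{-c}.$$
*If $l_0\ge1$, the statement also holds with the first gate layer fixed arbitrarily.*

The weight depends on neither $\Phi$ nor $\mathcal D$. Conditioning on $g_S(x)=s$ would fail for two reasons: it changes the distribution of $x$, and it shifts every threshold in the next layer. We correct both effects by matching moments. The product of all the corrections is too large to estimate from samples, so we prove that a constant number of orders in its expansion suffice.

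To learn, we apply the theorem to the squared label. Setting four consecutive layers to $e_1,u,v,e_1$ makes the output a bilinear form in $u$ and $v$, multiplied by a scalar that contains the rest of the network. Squaring prevents this scalar from averaging to zero. Each layer can then be read off separately, so estimation errors do not multiply with depth.

For an arbitrary distribution, the gates themselves supply separation after $O(\log\log n)$ layers. We handle those first layers by regression.

## Conclusion

Nondegenerate deep semi-random networks can be learned at every polynomial depth, with an exponential advantage over fixed features. The guarantees require a target from the model class with weights independent of the gates. The algorithm is not gradient descent, and its exponents are large. We do not know whether the factor $\log\log n$ can be removed for every distribution.

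# Appendix

## Proofs for Simulated Interventions

We first record how a gate layer acts on two inputs.

**Lemma 6** *Feed two nonzero vectors at angle $\vartheta\ge n^{-1/2}$ to a random gate layer. Except with probability $\exp(-\Omega(n\vartheta))$, the outputs $g,g'$ satisfy*
$$\|g\|^2,\|g'\|^2=(1\pm10^{-3})\frac n2,\qquad\|g-g'\|^2=(1\pm10^{-3})\frac{n\vartheta}{\pi},$$
*and their angle $\vartheta_+$ lies in $[\sqrt{0.6\,\vartheta},\pi/2]$.*

**Proof** Each gate gives two fair bits that disagree with probability $\vartheta/\pi$. Chernoff bounds give the display. The quantity $|\|g\|^2-\|g'\|^2|$ is at most both $\|g-g'\|^2$ and $10^{-3}n$, so $(\|g\|-\|g'\|)^2\le10^{-3}\|g-g'\|^2$. Hence
$$\vartheta_+^2\ge2(1-\cos\vartheta_+)=\frac{\|g-g'\|^2-(\|g\|-\|g'\|)^2}{\|g\|\|g'\|}\ge0.6\,\vartheta.$$
Finally, nonnegative vectors make an angle of at most $\pi/2$. ■

### Proof of Theorem 5 (Simulated Interventions)

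For each $\tilde s\in\{0,1\}^S$, we construct a weight $\Omega_{\tilde s}$ such that
$$X(x)=\Omega_{\tilde s}(x)\Phi(x,g(x))-\mathbb 1[g_S(x)=\tilde s]\,\Phi(x,g(x)^{S\leftarrow s})$$
satisfies
$$\mathbb E_R(\mathbb E_xX)^2=O(n^{-3c-1}).\tag{4}$$
The theorem then follows from Markov's inequality, with $\Omega=\sum_{\tilde s}\Omega_{\tilde s}$. Set
$$\epsilon=n^{-3c-2},\quad\ell=\sqrt{2\ln(n/\epsilon)},\quad K=\lceil(10^4\ell/\delta)^2\rceil,\quad\rho=n^{1/10},\quad N=\lceil15c+5\rceil.$$
Note that $K=O(\log n)$.

**Step 1: factors for one gate.** Fix $x$ and a pattern $\gamma$ with $\gamma_S=s$. Put $\tilde\gamma=\gamma^{S\leftarrow\tilde s}$ and $\gamma^{(0)}=\tilde\gamma^{(0)}=\mathbf x$.

Consider a gate $\nu$ in layer $l$, with Gaussian vector $r$. Let $h=\gamma^{(l-1)}$ and $\tilde h=\tilde\gamma^{(l-1)}$. Let $h_0\ne0$ be $h$ with its coordinates in $S$ set to zero. Define
$$\zeta=\frac{\langle r,h_0\rangle}{\|h_0\|},\qquad\theta=-\frac{\langle r,h-h_0\rangle}{\|h_0\|},\qquad\tilde\theta=-\frac{\langle r,\tilde h-h_0\rangle}{\|h_0\|}.$$
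The thresholds $\theta,\tilde\theta$ depend only on the coordinates of $r$ in $S$. The variable $\zeta$ is standard normal and independent of those coordinates.

The gate outputs $\mathbb 1[\zeta>\theta]$ on input $h$, and $\mathbb 1[\zeta>\tilde\theta]$ on input $\tilde h$. Let $I$ be the half-line of values of $\zeta$ on which the first output equals $\gamma_\nu$. Let $J$ be the half-line on which the second equals $\tilde\gamma_\nu$.

We define a factor $w_\nu$ and an ideal factor $\bar w_\nu$. Both are evaluated at $\zeta$ and may depend on a complex variable $z$. When the gate is *tame*, they are given by this table.

| | tame if | $\psi$ | $\lambda$ | $w_\nu$ | $\bar w_\nu$ |
|---|---|---|---|---|---|
| $\nu\notin S$ | $\lvert\theta-\tilde\theta\rvert\le n^{-1/3}$ | $\mathbb 1_J-\mathbb 1_I$ | $1$ | $\mathbb 1_I+zp$ | $\mathbb 1_I+z\psi$ |
| $\nu\in S$ | $\lvert\theta\rvert\le\ell$ | $\mathbb 1_{J\cap[-\ell,\ell]}$ | $\ell$ | $p$ | $\mathbb 1_J$ |

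Otherwise, $w_\nu=\mathbb 1_I$ and $\bar w_\nu=\mathbb 1_J$. The function $p$ is
$$p=\mathbb 1_{I_0}\sum_{i<K}\frac{2i+1}{\lambda}P_i\int_{\mathbb R}P_i(y)\psi(y)\,dy,$$
where $I_0\subset I$ is the interval of length $\lambda$ with endpoint $\theta$, and the $P_i$ are the Legendre polynomials rescaled to $I_0$. Thus $p-\psi$ integrates to zero against every polynomial of degree less than $K$.

In the standard coordinate $y$, the $i$th Legendre polynomial has magnitude at most $1$ on $[-1,1]$ and at most $(|y|+\sqrt{y^2-1})^i$ outside it. On the support of $\psi$, we have $|y|\le1+2n^{-1/3}$ if $\nu\notin S$, and $|y|\le5$ if $\nu\in S$. So $|p|\le2K^2n^{-1/3}$ in the first case and $|p|\le2K^210^K$ in the second. In particular,
$$|p|\le n^{-0.3}\ \text{ for }\nu\notin S,\qquad|p|+|\psi|\le11^K\ \text{ for all }\nu.\tag{5}$$

Let $Z$ be Gaussian with any mean and with standard deviation at least $\delta/2$. The $K$th derivative of its density is bounded by $(2/\delta)^{K+1}\sqrt{K!}$. The function $p-\psi$ is supported in an interval of length $4\ell$. Taylor expansion of the density about the midpoint gives
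$$|\mathbb E(p-\psi)(Z)|\le4\ell\,11^K\frac{(2\ell)^K(2/\delta)^{K+1}}{\sqrt{K!}}\le100^{-K}.\tag{6}$$

**Step 2: the weight.** Define two polynomials in $z$:
$$\Psi_x(z)=\sum_{\gamma:\gamma_S=s}\Phi(x,\gamma)\prod_\nu w_\nu,\qquad\bar\Psi_x(z)=\sum_{\gamma:\gamma_S=s}\Phi(x,\gamma)\prod_\nu\bar w_\nu.$$
Since $w_\nu$ vanishes outside $I$, only $\gamma=g(x)$ can contribute to $\Psi_x$. At $z=1$ we have $\bar w_\nu=\mathbb 1_J$, so only $\tilde\gamma=g(x)$ can contribute to $\bar\Psi_x(1)$.

Let $\Omega_{\tilde s}(x)=0$ if $g_S(x)\ne s$. Otherwise, let it be the sum of the coefficients of $z^0,\dots,z^N$ in $\prod_\nu w_\nu$, evaluated at $\gamma=g(x)$. This is computable in polynomial time, and it is bounded by $n^{O(1)}$ by (5). We have
$$X(x)=\sum_{i\le N}[z^i]\Psi_x-\bar\Psi_x(1).\tag{7}$$

**Step 3: two inputs.** Fix $x,x'$ and the gate layers up to $l_0$. Suppose that $g^{(l_0)}(x)$ and $g^{(l_0)}(x')$ are separated. Primes will refer to $x'$.

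Let $G(z,z')$ be any of the four polynomials $\mathbb E_R[\Psi_x(z)\Psi_{x'}(z')]$ in which each $\Psi$ may be barred. Let $\bar G$ be the one with both barred. We claim that
$$|\bar G|=O(1),\qquad|G-\bar G|=O(n\epsilon)\qquad\text{for }|z|,|z'|\le\rho.\tag{8}$$

For fixed patterns, each factor depends on $R$ only through its own gate's vector. Thus, with bars as appropriate,
$$G=\sum_{\gamma,\gamma'}\Phi(x,\gamma)\Phi(x',\gamma')\prod_{l>l_0}\Big(\prod_{\nu\text{ in layer }l}\mathbb E[w_\nu w'_\nu]\Big),$$
where the patterns equal $s$ on $S$ and agree with $g(x),g(x')$ up to layer $l_0$.

Each parenthesis is a complex transition kernel from the state $(\gamma^{(l-1)},\gamma'^{(l-1)})$ to the state $(\gamma^{(l)},\gamma'^{(l)})$. Its *mass* from a state is the sum of the absolute values of its transitions. Unless $S$ meets layer $l$ or $l-1$, it is the probability kernel of Lemma 6. It remains to study at most 16 exceptional layers. In these, each gate outside $S$ contributes a $2\times2$ array indexed by $(\gamma_\nu,\gamma'_\nu)$, and each gate in $S$ contributes a scalar.

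*(a) From every state, the mass is $\exp(O(n^{0.9}))$.* For $\nu\notin S$, (5) gives $\sum_{\gamma_\nu}|w_\nu|\le1+2\rho n^{-0.3}$. Also $\sum_{\gamma_\nu}|\bar w_\nu|\le1+2\rho\mathbb 1_E$, where $E$ is the event that the gate is tame and $\zeta$ lies between its thresholds. We have $\Pr[E]\le n^{-1/3}$, so both sums have second moment $1+O(n^{-0.1})$. By Cauchy–Schwarz, each array has mass at most $1+O(n^{-0.1})$. The scalars are at most $11^{2K}=n^{O(1)}$ in magnitude.

*(b) From a separated state, adding or removing bars changes each array entry and each scalar by $O(\epsilon)$.* Write $w_\nu-\bar w_\nu=\eta_1+\eta_2$. For a tame gate, $\eta_1$ is $z(p-\psi)(\zeta)$ if $\nu\notin S$ and $(p-\psi)(\zeta)$ if $\nu\in S$. Otherwise $\eta_1=0$.

The remainder $\eta_2$ is bounded by one. It vanishes unless the gate is not tame or $|\zeta|>\ell$. Since the thresholds have variance $O(1/n)$, this has probability $O(\epsilon/n)$.

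Condition on $\zeta'$ and the coordinates of $r$ in $S$. This fixes the primed factor and the function $p-\psi$. By separation, $\zeta$ remains Gaussian with standard deviation at least $\delta/2$. By (5) and (6), every term containing $\eta_1$ has expectation $O(\rho^211^K100^{-K})=O(\epsilon)$. The same holds for $\eta'_1$ by symmetry. The other error terms contain $\eta_2$ or $\eta_2'$ and have expectation $O(\rho\epsilon/n)$.

*(c) From a separated state, the mass is at most $2$, and the mass sent to nonseparated states is $e^{-\Omega(n)}$.* Let $\mu$ be the law of one gate's outputs on $(h,h')$. Its four entries are at least $\delta/(2\pi)$.

For $\nu\notin S$, we have $\bar w_\nu=(1-z)\mathbb 1_I+z\mathbb 1_J$ except with probability $\exp(-\Omega(n^{1/3}))$. Up to a negligible error, the doubly barred array is therefore an affine combination, with coefficients $O(\rho^2)$, of the output laws on the four pairs in $\{h,\tilde h\}\times\{h',\tilde h'\}$. The cosines of these pairs differ by $O(1/n)$ and are bounded away from $\pm1$. So the four laws differ by $O(1/n)$.

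The doubly barred array is thus $\mu+\beta$, where $\beta$ has entries $O(\rho^2/n)$. Its entries sum to zero, because $\sum_{\gamma_\nu}\bar w_\nu=1$. By (b), the array $\mu_*$ for any choice of bars satisfies
$$\sum\frac{|\mu_*|^2}{\mu}=1+O(\rho^4/n^2+\epsilon).$$
Any product of at most $n$ such arrays therefore has a density of $L^2$ norm $1+o(1)$ with respect to the product of copies of $\mu$. The scalars are within $O(\epsilon)$ of probabilities. This bounds the mass.

Under the product of copies of $\mu$, the next state is separated except with probability $e^{-\Omega(n)}$. This follows from Lemma 6, since $\sqrt{0.6\,\delta}>\delta$ and overwriting eight coordinates changes the angle by $o(1)$. Cauchy–Schwarz completes (c).

We can now prove (8). By (a) and (c), paths of states that ever lose separation contribute at most $H\exp(-\Omega(n)+O(n^{0.9}))$. The remaining paths have total mass at most $2^{16}$. On these paths, change the bars one gate at a time. There are at most $16n$ changes, and each costs $O(\epsilon)$ by (b) and (c). This proves (8).

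**Step 4: truncation.** By Cauchy's estimates and (8), the coefficient of $z^iz'^j$ is $O(\rho^{-i-j})$ in $\bar G$ and $O(n\epsilon\rho^{-i-j})$ in $G-\bar G$. Expand $\mathbb E_R[X(x)X(x')]$ using (7), and replace each $G$ by $\bar G$. All terms with $i\le N$ or $j\le N$ cancel, leaving
$$\mathbb E_R[X(x)X(x')]=\sum_{i,j>N}[z^iz'^j]\bar G+O(n\epsilon)=O(n^{-3c-1}).$$
Now average over $x,x'$ and the lower gate layers. Pairs that are not separated at layer $l_0$ have negligible probability, and $|X|\le n^{O(1)}$. This proves (4). Apart from the separation hypothesis, we used only the randomness of the layers above $l_0$, which gives the last assertion. ■

## Proofs for the Multilayer Model

Write $a^{(l)}=\mathbf x^\top M_{1,l}$ and $b^{(l)}=M_{l+1,H+1}$, with $b^{(H+1)}=1$. Then
$$f(x,\gamma)=\sum_ka^{(l)}_k\gamma^{(l)}_kb^{(l)}_k.$$
The vector $a^{(l)}$ involves only gates below layer $l$, and $b^{(l)}$ involves only gates above it.

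Call $x$ *stable* if $\Lambda(x,g(x))\le n^A$. By (A2) and Markov's inequality, unstable inputs have probability at most $n^{-(\ln n)/2}$, except with negligible probability over $R$. If $x$ is stable and $|f(x)|>n^{-A}$, then Cauchy–Schwarz gives
$$\|a^{(l)}\|,\|b^{(l)}\|\ge n^{-3A}\quad\text{for every }l.\tag{9}$$

**Lemma 7** *If every weight matrix changes by at most $\eta$ in norm and $\eta(H+1)\Lambda\le1$, then every $M_{l,l'}$ changes by at most $2\eta(H+1)\Lambda^2$.*

**Proof** Expand the product. A term with $j$ perturbations has norm at most $\eta^j\Lambda^{j+1}$. The total change is at most $\Lambda((1+\eta\Lambda)^{H+1}-1)$. ■

**Lemma 8** *Let $t\in\mathbb R^n$, and let $u\in\{0,1\}^n$ have $u_1=1$. By changing at most one coordinate other than the first, we can ensure $|\langle t,u\rangle|\ge\|t\|_\infty/(4n)$.*

**Proof** If $|t_k|\ge\|t\|_\infty/(2n)$ for some $k\ge2$, then one of the two values of $u_k$ works. Otherwise $|\langle t,u\rangle|\ge|t_1|/2=\|t\|_\infty/2$. ■

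**Lemma 9** (Recovery of one layer) *Assume (A1), and assume (A2) with any negligible bound on the right. Let $\mathcal D$ be separated at layer $l_0$, and let $l_0+4\le l\le H$. For every constant $c$, there is a polynomial-time algorithm such that, with probability at least $1-n^{-c}$, either the target is trivial or the algorithm returns $V^{(l)}$ with entrywise relative error at most $n^{-c}$. If $l_0\ge1$, the first gate layer may be fixed.*

**Proof** We apply Theorem 5 polynomially many times, with an exponent that does not depend on the accuracy. A union bound therefore covers all applications. Suppose that the target is nontrivial.

*Isolating the layer.* Let $u,v$ be binary vectors with first coordinate one. Set layers $l-2,l-1,l,l+1$ to $e_1,u,v,e_1$, omitting the last if $l=H$. Then
$$f(x,\gamma)=a^{(l-2)}_1\,(u^\top Tv)\,b^{(l+1)}_1,\qquad T_{jk}=W^{(l-1)}_{1j}W^{(l)}_{jk}W^{(l+1)}_{k1}.\tag{10}$$
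All entries of $T$ have magnitude between $n^{-3A}$ and $n^{3A}$. By (2), $V^{(l)}_{jk}=T_{jk}/T_{j1}$.

Let $\chi$ indicate that $\|a^{(l-2)}\|\le n^{2A}$ and $\|b^{(l+1)}\|\le n^A$. It does not depend on the four layers, it equals one on stable inputs, and $\chi|f|\le n^{6A}$ for every pattern. Put
$$q=\mathbb E_x\big[\chi\,(a^{(l-2)}_1b^{(l+1)}_1)^2\big],$$
evaluated at $\gamma=g(x)$.

*A lower bound on $q$.* With probability at least $n^{-A}/2$, the input is stable and satisfies (9). For such an input, (A1) and Lemma 8 let us make $|a^{(l-2)}_1|\ge n^{-O(1)}$ by changing at most one gate in layer $l-3$. Changing at most one gate in layer $l+2$ does the same for $|b^{(l+1)}_1|$. No change is needed for the latter if $l\ge H-1$.

There are $O(n^2)$ possible interventions of this kind. One of them therefore makes $|a^{(l-2)}_1b^{(l+1)}_1|\ge n^{-C}$ with probability $\Omega(n^{-A-2})$, where $C=C(A)$. Apply Theorem 5 to the indicator of this event, with error at most $n^{-A-3}$. Since $|\Omega|\le n^{O(1)}$, the event has probability at least $n^{-O(1)}$ without any intervention. Hence $q\ge n^{-O(1)}$. We fix this exponent before choosing the accuracy below.

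*Estimating second moments.* Let $\Phi=\chi f^2+\mathbb E\xi^2$. Let $U$ be the set of gates in the four layers, and let $s$ be their setting in (10). For $S\subseteq U$, put
$$\phi(S)=\mathbb E_x\Phi(x,g(x)^{S\leftarrow s_S}).$$
As $f$ is linear in each layer, $\phi$ is a polynomial of degree at most eight in the indicator vector of $S$. Möbius inversion gives
$$Q(u,v):=q\,(u^\top Tv)^2+\mathbb E\xi^2=\phi(U)=\sum_{\substack{S\subseteq U\\|S|\le8}}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\phi(S').$$

Estimate each $\phi(S')$ by the sample average of $\Omega(x)y^2$. Except with negligible probability, all inputs in a polynomial-size sample are stable, so $y=\chi f+\xi$. The variable $\Omega(\chi f+\xi)^2$ has mean $\mathbb E[\Omega\Phi]$ and variance $n^{O(1)}$. Theorem 5, applied to a rescaling of $\Phi$, and Chebyshev's inequality give any inverse polynomial accuracy.

Only $O(n^8)$ pairs $(S',s_{S'})$ occur over all choices of $u,v$. We can therefore evaluate $Q$ accurately at all $(u,v)$ simultaneously.

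*Removing the square.* Suppose that we can evaluate $F(v)=q\langle t,v\rangle^2+\text{const}$. Write $F_0=F(e_1)$, $F_j=F(e_1+e_j)$ and $F_{jk}=F(e_1+e_j+e_k)$. The numbers $m_{jk}=qt_jt_k$ satisfy
$$m_{jk}=\frac{F_{jk}-F_j-F_k+F_0}{2}\quad(j\ne k,\ j,k\ge2),\qquad m_{22}=\frac{m_{23}m_{24}}{m_{34}},\qquad m_{21}=\frac{F_2-F_0-m_{22}}2.$$
This gives $t_k/t_1=m_{2k}/m_{21}$ for every $k$. If $|t_1|,\dots,|t_4|\ge n^{-3A}/2$, errors grow by a factor of at most $n^{O(1)}$.

First apply this to $u\mapsto Q(u,e_1)$ to obtain all ratios $T_{j1}/T_{11}$. Call $u$ *good* if the first four entries of $u^\top T$ have magnitude at least $n^{-3A}/2$. For good $u$, the same procedure applied to $v\mapsto Q(u,v)$ gives $u^\top T/(u^\top T)_1$. Multiplying by the known ratio $(u^\top T)_1/T_{11}$ gives $u^\top T/T_{11}$.

Erdős (1945) proved that, among the subset sums of $n-1$ reals of magnitude at least $\tau$, at most an $O(n^{-1/2})$ fraction lie in any open interval of length $\tau$. So a uniformly random $u$ is good with probability $1-O(n^{-1/2})$.

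For $j\ge2$, draw $u$ at random and subtract the results for $u_j=1$ and $u_j=0$. This gives row $j$ of $T/T_{11}$. Obtain the first row by subtracting the known rows from $u^\top T/T_{11}$. Entrywise medians over $n$ trials make the failure probability exponentially small. Taking ratios gives $V^{(l)}$. ■

### Proof of Theorem 1 (Distribution-Free Learning)

We use Theorem 11.3 of Györfi et al. (2002). Suppose that the regression function $f$ is bounded by $B$, and that the conditional noise variance is at most $\sigma^2$. Then least squares over a $p$-dimensional linear space $\mathcal G$, with $m$ examples and the output clipped to $[-B,B]$, has expected squared error at most
$$O\Big(\max\{B^2,\sigma^2\}\frac{p(1+\log m)}{m}\Big)+8\inf_{h\in\mathcal G}\mathbb E(h-f)^2.\tag{11}$$

Put $A'=7A+3$. Draw $M=\lceil n^{2\ln\ln n}\rceil$ inputs and record their vectors $g^{(1)}(x)$. Call an input *fresh* if its vector was not recorded. Except with probability $\sqrt M e^{-\sqrt M}$, every vector of probability at least $M^{-1/2}$ was recorded. Fix this sample and the first gate layer. Let $\mathcal D'$ be $\mathcal D$ conditioned on freshness. It is independent of the later gate layers.

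Suppose that fresh inputs have probability at least $n^{-A'}$. Then we can sample from $\mathcal D'$ by rejection. By Markov's inequality over the first gate layer, we may assume that instability still has negligible probability under $\mathcal D'$.

Two draws from $\mathcal D'$ have the same first-layer vector with probability at most $n^{A'}M^{-1/2}$, which is negligible. Distinct nonzero binary vectors make an angle of at least $n^{-1/2}$. By Lemma 6, the angle $\vartheta_l$ at layer $l$ then satisfies
$$\ln(0.6/\vartheta_l)\le2^{-l}\ln n,$$
except with negligible probability. So $\mathcal D'$ is separated, with $\delta=1/2$, at layer $l_0=\lceil\log_2\ln n\rceil+3$, provided that this layer exists.

Let $L=\min\{H,l_0+3\}$. Run Lemma 9 on $\mathcal D'$, with $A'$ in place of $A$, for every $L<l\le H$. If a step fails or rejection sampling exceeds its polynomial budget, use arbitrary matrices. Compute $\hat b^{(L)}$ from the estimates and the all-ones vector $V^{(H+1)}$. Let $\mathcal G$ be spanned by the functions
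$$\mathbf x_i\,\mathbb 1[g^{(1)}(x)=u]\quad(u\text{ recorded}),\qquad\mathbb 1[x\text{ fresh}]\ \mathbf x_i\,\hat b^{(L)}_{k_L}(x)\prod_{l\le L}g^{(l)}_{k_l}(x).$$
Its dimension is $n^{O(\log\log n)}$.

The first-layer vector determines all gates, so the first family represents $f$ exactly on inputs that are not fresh. For stable fresh inputs there are two cases.

- If Lemma 9 recovers the upper layers, the estimates are rescalings of weights within relative error $n^{-c}$ of $W$. By Lemma 7, the second family approximates $f$ to any chosen inverse polynomial accuracy.
- Otherwise, fresh inputs have probability less than $n^{-A'}$, or the target is trivial for $\mathcal D'$ and $A'$. Since $|f|\le n^{2A}$ on stable inputs, predicting zero on fresh inputs has squared error $O(n^{4A-A'})$.

In both cases, the infimum in (11) is $O(n^{-3A-3})$ for $\mathcal D$ conditioned on stability.

A new sample of size $n^{O(\log\log n)}$ contains only stable inputs, except with negligible probability. Applying (11) with $B=n^{2A}$ gives expected squared error at most $n^{-3A-2}$. With probability at least $1-1/(2n)$, the squared error is at most $2n^{-3A-1}$. Markov's inequality gives (1).

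If $\mathcal D$ is separated at layer $0$, declare every input fresh and take $l_0=0$. Then $L=3$ and every step is polynomial. ■

### Proof of Theorem 2 (Recovery of All Weights)

Suppose that the target is nontrivial. Lemma 9 recovers $V^{(4)},\dots,V^{(H)}$. For the first three layers, write $f=\langle\Theta,\phi\rangle$, where
$$\Theta_{ijkp}=W^{(1)}_{ij}W^{(2)}_{jk}W^{(3)}_{kp},\qquad\phi_{ijkp}=\mathbf x_i\gamma^{(1)}_j\gamma^{(2)}_k\gamma^{(3)}_pb^{(3)}_p.$$
Let $\chi$ indicate that $\|\mathbf x\|,\|b^{(4)}\|\le n^A$. We claim that, at $\gamma=g(x)$,
$$\mathbb E_x[\chi\phi\phi^\top]\succeq n^{-O(1)}I.\tag{12}$$

Apply Theorem 5 to every entry of $\chi\phi\phi^\top$, suitably rescaled, and every intervention on at most four gates of the first four layers. These applications are polynomially many.

Now take any unit tensor $\Theta'$. Some vector $\Theta'_{\cdot jkp}$ has norm at least $n^{-3/2}$. By (3) and nontriviality, with probability at least $n^{-A}/2$ the input is stable, satisfies (9), and has
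$$|\langle\mathbf x,\Theta'_{\cdot jkp}\rangle|\ge n^{-2A-2}.$$
By Lemma 8, changing at most one gate in layer 4 makes $|b^{(3)}_p|\ge n^{-O(1)}$. Three more applications, in layers 1, 2 and 3, make $|\langle\Theta',\phi\rangle|\ge n^{-O(1)}$. None of these changes affects $\chi$.

Thus one of the $O(n^4)$ interventions has $\mathbb E[\chi\langle\Theta',\phi\rangle^2]\ge n^{-C}$, where $C=C(A)$. Choose the error in Theorem 5 so that its effect on every unit quadratic form is below $n^{-C}/2$. Then, at $\gamma=g(x)$,
$$\|\Omega\|_\infty\,\mathbb E_x[\chi\langle\Theta',\phi\rangle^2]\ge n^{-C}/2.$$
This proves (12).

Run least squares on a new sample, with $\hat b^{(3)}$ in place of $b^{(3)}$. Least squares commutes with rescaling the features, so we may analyze it with $\Delta_3\hat b^{(3)}$. By Lemma 7, this is within any chosen inverse polynomial of $b^{(3)}$ on stable inputs.

For a large enough polynomial sample, Chebyshev's inequality shows that the empirical second-moment matrix satisfies (12). It also makes the empirical correlation between features and noise as small an inverse polynomial as we wish. The normal equations then give $\Theta$ to any inverse polynomial accuracy. Its entries have magnitude at least $n^{-3A}$, so this is also relative accuracy.

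Undoing the rescaling, the computed coefficients $\hat\Theta_{ijkp}$ estimate $V^{(1)}_{ij}V^{(2)}_{jk}V^{(3)}_{kp}$ with the same relative error. We return
$$\hat V^{(1)}_{ij}=\hat\Theta_{ij11},\qquad\hat V^{(2)}_{jk}=\frac{\hat\Theta_{1jk1}}{\hat\Theta_{1j11}},\qquad\hat V^{(3)}_{kp}=\frac{\hat\Theta_{11kp}}{\hat\Theta_{11k1}}.\qquad■$$

### Proof of Corollary 3 (Smoothed and Gaussian Networks)

In both cases, there are polynomially many entries with polynomially bounded densities. A union bound gives (A1).

In case (i), every perturbation has norm at most $n^{A-B}$ with probability $1-o(1)$. Lemma 7 gives (A2).

For case (ii), we use a standard product representation (Hanin and Nica 2020). At a fixed input, all gates are independent fair bits. Multiplication by $W^{(l)}D^{(l)}$ multiplies the squared norm of a row vector by an independent copy of
$$Y=\frac2n\sum_kg_kZ_k^2,$$
with an extra factor $n/2$ in the first layer. Here the $Z_k$ are standard normal.

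We have $\mathbb EY=1+1/n$. For $1\le p\le n/8$, we also have $\mathbb EY^p\le\mathbb Ee^{p(Y-1)}\le e^{O(p^2/n)}$. With $p=\lceil\ln n\rceil$, the squared norm of every row of every $M_{l,l'}$ therefore has $p$th moment $n^{O(p)}$. Markov's inequality and a union bound give $\Lambda\le n^{O(1)}$, except with probability $n^{-2\ln n}$ over $W,R,x$. Markov's inequality over $W$ gives (A2).

Finally, $f(x)$ has the law of $\|\mathbf x\|\sqrt{Y_1\cdots Y_H}\,Z$ with $Z$ standard normal, and
$$\mathbb E(Y_1\cdots Y_H-1)^2\le e^{O(H/n)}-1=o(1).$$
So $\Pr_{W,R,x}[|f(x)|\le1/n]=o(1)$, which gives nontriviality. ■

### Proof of Theorem 4 (Exponential Lower Bounds)

The parity family is realized by
$$W^{(1)}=e_1(e_1+e_{k_1})^\top,\quad W^{(l)}=(e_1-2e_{k_{l-1}})(e_1+e_{k_l})^\top,\quad W^{(H+1)}=e_1-2e_{k_H}.$$
For these weights, $\Lambda\le\sqrt{10}$.

Let $\mathcal K(x,x')=\mathbb E_W[f(x)f(x')]$. For the Gaussian and parity families, respectively, it equals
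$$\langle\mathbf x,\mathbf x'\rangle\prod_{l=1}^H\frac2n\langle g^{(l)}(x),g^{(l)}(x')\rangle\qquad\text{and}\qquad\prod_{l=1}^H\Big(1-\frac{2\|g^{(l)}(x)-g^{(l)}(x')\|^2}{n-1}\Big).$$

Except with probability $e^{-\Omega(n)}$, the angle between $\mathbf x$ and $\mathbf x'$ lies in $[0.6,\pi/2]$, and the conclusions of Lemma 6 hold at every layer. All angles then stay in this interval, and every factor in the two products has magnitude at most $0.85$. Since always $|\mathcal K|\le2^{H+1}$ and $H=o(n)$,
$$\mathbb E_{R,x,x'}\mathcal K^2\le5\cdot0.85^{2H}.$$

With probability at least $1-5\cdot0.9^H$ over $R$, the operator with kernel $\mathcal K$ therefore has Hilbert–Schmidt norm at most $0.9^H$. On this event,
$$\mathbb E_W\langle f,\psi\rangle^2\le0.9^H\quad\text{whenever }\|\psi\|_2\le1.\tag{13}$$

The remaining arguments are standard (Blum et al. 1994; Kamath, Montasser, and Srebro 2020). For (i), sum (13) over an orthonormal basis.

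For (ii), consider the run in which every query is answered by zero. Its queries and output are independent of $W$. By (13) and Markov's inequality, except with probability $(q+1)0.9^H/t^2$, all these answers are valid and the output has correlation at most $t$.

For (iii), every query on labels $y=\pm1$ has the form $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\le1$. Answer it by $\mathbb E\psi_0$ and argue as in (ii). ■
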